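# A Conditionally Tight Bound on Stateless Model Checking for Straight-Line Event-Driven Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stateless model checking of event-driven programs saves work by leaving non-conflicting messages unordered. The Event-DPOR algorithm does this optimally for non-branching programs, but one of its operations is NP-hard. We ask whether any algorithm can complete the exploration in time polynomial in $X=N+n$, where $N$ is the number of equivalence classes and $n$ is the size of the program. We consider straight-line programs with unordered mailboxes, any number of handlers, and nested posting. We reduce $k$-Clique on $v$ vertices to checking an assertion in such a program with $X\le v^{O(k/\log k)}$. Hence exploration cannot be done in time $X^{o(\log\log X)}$, unless cliques of logarithmic size can be detected in time $v^{o(\log v)}$. With no complexity assumption, we show that one race can have $X^{\Omega(\log\log X)}$ maximal reversals. We also give an algorithm that explores every straight-line program optimally in time $X^{O(\log\log X)}$, and in time $X^{O(1)}$ when the depth of nested posting is bounded.

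## 1 Introduction

Many concurrent systems are built around *handler threads*. A handler takes messages from its mailbox one at a time and runs each to completion, while the other threads keep running. Stateless model checking (SMC) [9] verifies such a program by executing it under enough schedules to cover its behaviors. Dynamic partial order reduction (DPOR) [8,3] groups the executions into equivalence classes, called *traces*. It is *optimal* if it explores one execution per trace.

Abdulla, Atig, Bønneland, Das, Jonsson, Lång and Sagonas [1] designed Event-DPOR for an equivalence that records the order of conflicting memory accesses and forgets the order in which a handler takes its messages. They prove it optimal for non-branching programs. They also prove that its redundancy check is NP-hard, although cheap tests settled every check in their experiments.

The hardness of one operation does not determine the cost of exploration. Another algorithm might avoid the operation. The programs on which it is hard might also have so many traces that an exponential cost is affordable. The natural measure is $X=N+n$, for a program with $n$ events and $N$ traces. Can the optimality result of [1] be improved to a running time polynomial in $X$?

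In this paper, we study this question for *straight-line* programs, in which every thread and message performs a fixed sequence of accesses and posts. These programs are non-branching, so they lie in the class on which Event-DPOR is optimal. We prove three results.

1. **A lower bound for all algorithms.** We reduce $k$-Clique on $v$ vertices to assertion checking in a straight-line program with $X\le v^{O(k/\log k)}$. Exploration in time $X^{O(1)}$ would therefore solve $k$-Clique in time $v^{O(k/\log k)}$. Exploration in time $X^{o(\log\log X)}$ would solve it for $k\le\log v$ in time $v^{o(\log v)}$.
2. **An unconditional lower bound for race reversal.** There are straight-line programs in which a single race has $X^{\Omega(\log\log X)}$ maximal reversals. These are the objects from which Event-DPOR builds new executions.
3. **A matching upper bound.** Straight-line programs can be explored optimally in time $X^{O(\log\log X)}$. For each fixed depth of nested posting, the time is $X^{O(1)}$.

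Both lower bounds use a growing number of handlers and a growing depth of posting. The NP-hard instances of [1] are straight-line and have depth one, so by the third result their programs can be explored in time polynomial in $X$.

Both clique algorithms in the first result would contradict the Exponential Time Hypothesis (ETH) [11]. A refutation of ETH has recently been claimed (see the references of [17]), and we have not examined it. We therefore state the reduction unconditionally and base its consequences directly on the two clique assumptions. The other two results need no assumption.

## 2 Related Work

For ordinary multi-threaded programs, optimal DPOR is due to Abdulla et al. [3], and Kokologiannakis et al. [13] achieve optimality in polynomial space. Event-DPOR [1] is the closest work to ours, and we use its model and its equivalence. LAPOR [14] applies a similar reduction to critical sections.

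Several hardness results concern a single step of a model checker. Besides the redundancy check, [1] treats the consistency of a given trace, which is NP-complete. Abdulla et al. [2] show that consistency for FIFO mailboxes is NP-complete with twelve handlers, and identify the absence of nested posting as a tractable case. Nguyen et al. [19] prove NP-hardness of the search for alternatives in unfolding-based DPOR. None of these results bounds the total cost in terms of the number of traces. From [1,2] we take the device of using two conflicts to force one message to run during another.

Herbreteau et al. [10] prove that constructing nearly minimal reduced transition systems is hard for programs with blocking synchronization. Balasubramanian et al. [4] and Zhang et al. [21] prove that counting equivalence classes is hard. Hardness of counting is compatible with polynomial time per class.

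Some of our tools come from other areas. The use of a permutation of $m$ objects to carry $\Theta(m\log m)$ bits is central to the lower bounds of Lokshtanov et al. [15]. Hardness through subsequence constraints goes back to Maier [16]. Our algorithm uses backtracking with an extension test [20], and raises a budget in the manner of iterative context bounding [18]. Another enumeration problem with both a quasi-polynomial algorithm and a conditional superpolynomial lower bound is dualization [7,12].

## 3 Main Concepts and Challenges

This section describes the ideas informally.

### 3.1 Choices That a Trace Does Not Record

A program with $r$ pairs of conflicting accesses has at most $2^r$ traces. To obtain a superpolynomial bound, we must hide a search over many more than $r$ bits behind $r$ conflicts.

Handlers make this possible. With $O(m)$ conflicts, we can require that $m$ handlers be occupied during $m$ time slots, one in each slot, without saying which handler gets which slot. All $m!$ arrangements have the same trace.

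The difficulty is to test the arrangement without adding many conflicts. We use chains of messages that do nothing except post one another. Suppose that handler $h$ is occupied during one period, and handler $h'$ during the next, with no gap in between. A message on $h'$ and the message that it posts to $h$ can then both run within the two periods. If $h'$ is occupied first, they cannot. A chain of any length needs only a constant number of conflicts, to fix its release time and its deadline. We show that a long chain can look up an entry in an arbitrary table.

### 3.2 Limits on What Can Be Hidden

Call a message *split* if other events occur between its events. If a trace needs a message to be split, then running that message without interruption reverses a conflict. A third of these changes can be made independently, so every trace has an execution with $O(\log N)$ split messages. A similar argument leaves only $O(\log N)$ candidates each time a message has to be split. The search space thus has size $(\log N)^{O(\log N)}=N^{O(\log\log N)}$.

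## 4 Computation Model

We use the straight-line fragment of the model of [1]. Logarithms are to base two.

### 4.1 Programs

A *straight-line program* is a finite set of *messages*, each assigned to a *handler*. A message is a fixed nonempty sequence of *events*. An event is a local step, a read or a write of a fixed shared variable, or the posting of a fixed message. The first event of each message is local.

Variables are initially 0. A message may compute the values that it writes from those that it has read. An assertion is a local event, which may fail but does not change the control flow.

We regard a normal thread as a message that needs no posting and has a handler to itself. Every other message is posted by exactly one event, which belongs to its *parent*. The parent relation is a forest whose roots are the threads. The *posting depth* $D$ is the largest number of edges on a path from a root. We write $n$ for the total number of events.

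### 4.2 Executions and Equivalence

A message is *open* if it has started and has not finished. An *execution* is a sequence of distinct events such that:

- each message performs a prefix of its events, in order;
- a message other than a thread starts only after it has been posted;
- no message starts while another message of its handler is open.

A maximal execution contains all $n$ events. Indeed, an open message can always continue, and if none is open, then a topmost unstarted message can start.

A *conflict* is a pair of events of different messages that access the same variable, at least one of them by a write. The *happens-before* order of an execution is generated by the order within messages, the order from each post to the message posted, and the order in which the conflicts occur.

Two maximal executions are *equivalent* if their happens-before orders coincide, that is, if they order every conflict in the same way. They then read the same values. The equivalence classes are the *traces*, and $N$ is their number. We put $X=N+n$.

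An algorithm *explores* a program if, given its text, it outputs at least one execution of every trace. It is *optimal* if it outputs exactly one. We place no other restriction on how it works.

**Definition 1 (Reversal).** A *race* of a maximal execution $E$ is a conflict $(e,e')$ such that $e$ immediately precedes $e'$ in the happens-before order. A *reversal* of the race is an execution $F$ such that:

- the events of $F$ are closed under happens-before predecessors in $E$, and $F$ respects that order;
- $e$ does not occur in $F$;
- $F.e'$ is an execution.

A reversal is *maximal* if no other reversal has a strictly larger set of events. We count reversals by their sets of events.

## 5 The Lower Bound Construction

The statements of this section are proved in Appendix A.

### 5.1 From Constraints to Conflicts

A *constraint* is an ordered pair $(e,e')$ of events of different messages. An execution *respects* it if $e'$, when present, is preceded by $e$.

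Let $Q$ be a straight-line program without shared variables, and let $C$ be a set of $r$ constraints. We build a program $P(Q,C)$ as follows.

- For the $j$-th constraint $(e,e')$, insert `x_j = 1` directly after $e$, and insert `tmp = x_j; y_j = tmp` directly before $e'$.
- Put a new local event at the beginning of each message.
- Add a *monitor* thread, which reads every `y_j` and asserts that at least one of the values is 0.

**Lemma 1.** *The program $P(Q,C)$ has at most $4^r$ traces. Its assertion can fail if and only if some maximal execution of $Q$ respects $C$.*

### 5.2 Placements and Words

Fix positive integers $R$ and $m$, and let $L=2Rm+1$. The numbers $1,\dots,L$ are *phases*. Odd phases are *pauses* and even phases are *slots*. The slots are divided into $R$ *rounds* of $m$ consecutive slots. Each round has $m$ handlers of its own, called its *tokens*. Each phase $i$ has a further handler $z_i$.

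**Definition 2 (Placement and Fit).** A *placement* chooses, for every round, a bijection between its tokens and its slots. The handlers *blocked* in phase $i$ are $z_i$ and, if $i$ is a slot, the token placed there.

A word over the tokens and the $z_i$ *fits* an interval $[a,b]$ under a placement if its letters can be assigned nondecreasing phases in $[a,b]$, with no letter assigned a phase in which it is blocked.

Given nonempty words $W_1,\dots,W_s$, we build a program $Q$ and constraints $C$. We use three more handlers $g,g_0,g_1$. All events other than posts are local.

- **Clock.** One thread has the events $c_0,\dots,c_L$. In an execution, phase $i$ is the part between $c_{i-1}$ and $c_i$.
- **Bars.** A *bar* on handler $h$ over $[a,b]$ is a message on $h$ with two events. It is constrained to start before $c_{a-1}$ and to finish after $c_b$. Each $z_i$ has a bar over $[i,i]$. For $\sigma\in\{0,1\}$, the handler $g_\sigma$ is left free in the pauses $2i+1$ with $i\equiv\sigma\pmod 2$. It has a bar over each maximal interval of the other phases.
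- **Tokens.** Each token $\tau$ of round $\rho$ has a *selector* on handler $\tau$ and a *gate* on $g$, with two events each. It also has two *markers*, on $g_0$ and $g_1$, with one event each. Six constraints put both markers between the events of the gate, and the gate between the events of the selector. Two more put the gate between $c_{2(\rho-1)m}$ and $c_{2\rho m+1}$.
- **Chains.** Each word has one message per letter, running on the handler that the letter names. Each such message performs a local event and then posts the next one, if there is one. The first is constrained to start after $c_0$, and the last to finish before $c_L$.
- **Main thread.** One thread posts all bars, selectors, gates and markers, and the first message of every chain.

There are $O(Rm+\sum_i|W_i|)$ events, but only $O(Rm+s)$ constraints.

**Lemma 2.** *Some maximal execution of $Q$ respects $C$ if and only if there is a placement under which all of $W_1,\dots,W_s$ fit $[1,L]$.*

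### 5.3 Computing with Words

Write $z[a,b]$ for the word $z_az_{a+1}\cdots z_b$, which is empty if $a>b$. These words let us confine another word to an interval.

**Lemma 3 (Padding).** *The following hold under every placement.*

1. *If $a\le b$, then $z[a,b]$ does not fit $[a,b]$.*
2. *If $a\le a'\le b'\le b$, then $z[a,a'-1]\;W\;z[b'+1,b]$ fits $[a,b]$ if and only if $W$ fits $[a',b']$.*

Now let $m=q^2$ for an odd prime $q$, and identify the tokens of each round with $\mathbb Z_q^2$. When the token $(\alpha,\beta)$ is placed in the $j$-th slot of its round, that slot *shows the digit* $(\beta-j\alpha)\bmod q$. Although a placement is a bijection, half of the digits can be chosen freely.

**Lemma 4 (Digits).** *If $\kappa\le q^2/2$, then any digits prescribed for the first $\kappa$ slots of each round are shown by some placement.*

Let $a<b$ be slots in different rounds. For each digit $c$, let $A_c$ list the tokens of the round of $a$ that would show $c$ in $a$. Define $B_c$ in the same way for $b$. Let $U_0,\dots,U_{q-1}$ be words that contain neither $z_a$, nor $z_b$, nor any token of these two rounds. Define the concatenation

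$$\mathrm{Cmp}_{a,b}(U_0,\dots,U_{q-1})=\prod_{c=0}^{q-1}\bigl(A_c\;U_c\;B_c\;z[a+1,b-1]\bigr).$$

**Lemma 5 (Comparison).** *Suppose that $a$ shows $x$ and $b$ shows $y$. Then $\mathrm{Cmp}_{a,b}(U_0,\dots,U_{q-1})$ fits $[a,b]$ if and only if either $x>y$, or $x=y$ and $U_x$ fits $[a+1,b-1]$.*

With all $U_c$ empty, this word compares two digits. When the digits are known to be equal, it selects one of the words $U_c$. Nested selections give a table lookup, and this yields the following reduction.

A *binary constraint system* has $\kappa$ variables over a domain of size $V$, and a table $T_{ij}$ of permitted pairs of values for all $i<j$.

**Proposition 1.** *From a binary constraint system with $2\le\kappa\le V$, one can construct in time $V^{O(1)}$ a straight-line program with three threads and*

$$\log N=O\!\left(\frac{\kappa\log V}{\log\kappa}+\kappa^2\right),$$

*whose assertion can fail if and only if the system has a solution.*

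## 6 The Exploration Algorithm

### 6.1 Central Concepts

A message is *split* in a maximal execution if its events are not consecutive there.

An *orientation* $\Gamma$ chooses an order for some of the conflicts. We regard it as a set of constraints. It is *feasible* if some maximal execution respects it.

**Definition 3 (Core).** A constraint $(e,e')\in\Gamma$ is *outward* if the message of $e'$ is not a descendant of the message of $e$. The *core* of $\Gamma$ consists of the messages that contain the source $e$ of an outward constraint, together with their ancestors. The *width* of $\Gamma$ is the number of core messages with no child in the core.

The *core program* keeps only the core messages and the constraints between them. Posts of deleted messages become local events.

An execution $E$ of the core program that respects these constraints is *saturated* by applying the following rules for as long as possible.

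- **(S1)** If the next event of an open message has all its $\Gamma$-predecessors in $E$, append that event.
- **(S2)** If a message can start after $E$, and all $\Gamma$-predecessors of all its events are in $E$, append the whole message.

### 6.2 The Algorithm

**Test$(\Gamma,b)$** works on the core program.

1. Let $\mathcal E_0$ contain a saturation of the empty execution.
2. For $i=0,\dots,b-1$, form $\mathcal E_{i+1}$ as follows. For every $E\in\mathcal E_i$ and every message that can start after $E$, append the first event of that message to $E$ and saturate. Keep one result for each set of events.
3. If some $\mathcal E_i$ contains all core events in one execution, append the other messages to that execution, unsplit and with parents first, and return it. Otherwise fail.

**Enumerate$(b)$** fixes an ordering of the conflicts. It searches the binary tree whose nodes at level $i$ are the orientations of the first $i$ conflicts. At each node $\Gamma$ it calls Test$(\Gamma,b)$, and it visits the children only if the call succeeds. It collects the executions returned at the leaves.

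**Explore** calls Enumerate$(3j)$ for $j=1,2,\dots$. It stops at the first $j$ for which fewer than $2^j$ executions are collected, and outputs those executions.

## 7 Lower and Upper Bounds

We now state the results. The lower bounds are proved in Appendix A and the upper bound in Appendix B.

**Theorem 1 (Reduction).** *Given a graph with $v$ vertices and an integer $2\le k\le v$, one can construct in time $v^{O(\sqrt k)}$ a straight-line program with $X\le v^{O(k/\log k)}$ whose assertion can fail if and only if the graph has a $k$-clique. The implied constants are absolute.*

Consider the following two assumptions.

- **(H1)** No algorithm solves $k$-Clique for all $2\le k\le v$ in time $v^{O(k/\log k)}$.
- **(H2)** No algorithm solves $k$-Clique for all $k\le\log v$ in time $v^{o(\log v)}$.

Clearly (H2) implies (H1). ETH implies (H2) by a standard argument (cf. [5,6]), which we recall in Appendix A.3.

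**Corollary 1 (Lower Bound).** *Under (H1), no algorithm explores all straight-line programs in time $X^{O(1)}$. Under (H2), none does so in time $X^{o(\log\log X)}$. Both statements hold even for algorithms that only decide whether an assertion can fail.*

By the last sentence, it does not help to use a coarser equivalence that preserves assertion failures, since it has at most $N$ classes.

**Theorem 2 (Race Reversal).** *For every $m\ge1$, there is a straight-line program with $O(m^3)$ events and $2^{O(m)}$ traces in which some race has at least $m!$ maximal reversals. This number is $X^{\Omega(\log\log X)}$.*

Event-DPOR calls its procedure *ReverseRace* on every race of every explored execution, and its correctness proof relies on the returned executions covering the reversals. Any version that lists all maximal reversals therefore takes time $X^{\Omega(\log\log X)}$ on these programs. The implementation in [1] represents the reversals by their union, so only Corollary 1 applies to it.

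**Theorem 3 (Upper Bound).** *Explore is optimal on every straight-line program. Its running time is*

$$N^{1+3\log\lambda}\,n^{O(1)},\qquad\text{where }\lambda=\min(D+2,\ 3\log N+1).$$

*This is $X^{O(\log\log X)}$ in general, and $X^{O(1)}$ for each fixed posting depth $D$.*

## 8 Concluding Remarks

Under (H2), the best possible exponent for exploring straight-line event-driven programs has order $\log\log X$. Under (H1), no improvement of the redundancy check can make Event-DPOR polynomial in $X$, even on programs without any branching. For such programs, the obstacle requires deeply nested posting.

An ordinary NP-hardness proof is unlikely to give such a lower bound. By Theorem 3, a polynomial-time reduction from SAT to straight-line programs with polynomially many traces would solve SAT in quasi-polynomial time.

We leave open whether straight-line programs with a fixed number of handlers can be explored in time $X^{O(1)}$. Theorem 3 makes no claim about programs with branching threads or FIFO mailboxes.

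## A Proofs of the Lower Bounds

### A.1 Proofs of Lemmas 1–5

**Proof of Lemma 1.** Each of the $2r$ variables is written once and read once. There are thus $2r$ conflicts and at most $4^r$ traces.

Suppose that the assertion fails in a maximal execution. Then every `y_j` received the value 1, so every `x_j` was written before it was read. Hence $e$ precedes $e'$ for each constraint $(e,e')$. Deleting the added events only shortens the periods in which messages are open. It therefore leaves a maximal execution of $Q$ that respects $C$.

Conversely, take such an execution of $Q$. Replace each event by the block consisting of that event and the events added next to it, and run the monitor last. Every read returns 1, so the assertion fails. ∎

**Proof of Lemma 2.** Suppose that a maximal execution respects $C$. A bar over $[a,b]$ is open throughout the phases $a,\dots,b$, so no other message of its handler starts in those phases.

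Consider a token of round $\rho$. Its markers run within the phases $2(\rho-1)m+1,\dots,2\rho m+1$. One runs in a pause that leaves $g_0$ free, and the other in a pause that leaves $g_1$ free. These pauses differ, so a slot of round $\rho$ lies between them. The gate and the selector of the token are open throughout this slot. Place the token there.

All gates run on $g$, so different tokens get different slots. A round has as many tokens as slots, and we obtain a placement. Every handler blocked in a phase is occupied throughout that phase by a bar or a selector. Assign to each letter the phase in which its message starts. This shows that every word fits $[1,L]$.

Conversely, fix a placement and a fitting assignment for each word. Run the main thread, start the bars whose intervals begin at 1, and perform $c_0$. Then do the following for $i=1,\dots,L$.

1. Finish the bars whose intervals end at $i-1$.
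2. If $i>1$ is a pause, take the token of slot $i-1$. Run its remaining marker, finish its gate, and finish its selector.
3. In each chain, run the messages assigned to $i$, in order and each to completion.
4. If $i<L$ is a pause, take the token of slot $i+1$. Start its selector and then its gate, and run the marker whose handler is left free in $i$.
5. Start the bars whose intervals begin at $i+1$, and perform $c_i$.

At the end, finish the remaining bars.

During steps 2–4, the open bars are exactly those whose intervals contain $i$. Consecutive pauses leave different handlers $g_\sigma$ free, so both markers of each token can run. In step 3, a selector is open only if $i$ is a slot, and it is then the selector of the token placed there. Hence every message finds its handler free. The constraints hold by construction. ∎

**Proof of Lemma 3.** An assignment for $z[a,b]$ within $[a,b]$ is a nondecreasing map from this finite interval to itself. It has a fixed point $i$, and $z_i$ is blocked in phase $i$. This proves part 1.

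For part 2, suppose that $W$ fits $[a',b']$. Assign $a'$ to the whole prefix and $b'$ to the whole suffix. Conversely, suppose that the padded word fits $[a,b]$. By part 1, the last letter of the prefix, if there is one, has phase at least $a'$. Likewise, the first letter of the suffix, if there is one, has phase at most $b'$. So $W$ fits $[a',b']$. ∎

**Proof of Lemma 4.** Consider one round. The tokens that show the prescribed digit in the $j$-th slot form a line of slope $j\bmod q$ in $\mathbb Z_q^2$. Each slope belongs to at most $\lceil\kappa/q\rceil\le(q+1)/2$ of the first $\kappa$ slots.

A set of these slots with $u$ different slopes thus has at most $u(q+1)/2$ members. Lines of different slopes meet in one point, and $u\le q$. The lines of the set therefore cover at least

$$q+(q-1)+\dots+(q-u+1)\ \ge\ u(q+1)/2$$

tokens. By Hall's theorem, the first $\kappa$ slots can be given distinct tokens from their lines. Place the remaining tokens in the remaining slots in any order. ∎

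**Proof of Lemma 5.** The word has exactly one occurrence of a letter blocked in $a$, and it lies in $A_x$. It has exactly one occurrence of a letter blocked in $b$, and it lies in $B_y$.

If $x>y$, assign $a$ to everything before $A_x$, which includes $B_y$, and assign $b$ to the rest.

If $x=y$ and $U_x$ fits $[a+1,b-1]$, keep such an assignment for $U_x$. Assign $a$ to everything before $A_x$, $a+1$ to $A_x$, $b-1$ to $B_x$, and $b$ to everything after $B_x$. This is allowed because $a+1$ and $b-1$ are pauses, in which no token is blocked.

Conversely, suppose that the word fits $[a,b]$ and that $x\le y$. The distinguished occurrence in $A_x$ has phase at least $a+1$. The one in $B_y$ comes later and has phase at most $b-1$. Everything between them therefore fits $[a+1,b-1]$. If $x<y$, this part contains $z[a+1,b-1]$, contrary to Lemma 3. So $x=y$, and the part contains $U_x$. ∎

### A.2 Proof of Proposition 1

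Let $q$ be the least odd prime with $q^2\ge2\kappa$. By Bertrand's postulate, $m=q^2=O(\kappa)$. Let $t=\lceil\log V/\log q\rceil$. Since $V\ge\kappa$, we have $t=O(\log V/\log\kappa)$. Map digit strings of length $t$ onto the domain by reading them in base $q$ and reducing modulo $V$. Call this map $\mathit{val}$.

We use $R=4t$ rounds. Write $\delta(\rho,j)$ for the digit shown by the $j$-th slot of round $\rho$. A placement gives variable $j$ the value $\mathit{val}(\delta(1,j)\cdots\delta(t,j))$.

**Equality words.** For every $j\le\kappa$ we require

$$\delta(\rho,j)=\delta(t+\rho,j)\ \ (\rho\le t),\qquad \delta(\rho,j)=\delta(4t+1-\rho,j)\ \ (\rho\le2t).\tag{$*$}$$

Each equation concerns two slots $a<b$ in different rounds, showing digits $x$ and $y$. By Lemma 5, the comparison word with all $U_c$ empty fits $[a,b]$ exactly when $x\ge y$. Reversing the numbering of the digits gives a word that fits exactly when $x\le y$. Pad both words to $[1,L]$ by Lemma 3. This gives $6t\kappa$ words, which all fit if and only if $(*)$ holds.

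**Table words.** Fix $i<j\le\kappa$. For $1\le\rho\le t$, let $a_\rho$ and $b_\rho$ be the $i$-th slots of rounds $\rho$ and $4t+1-\rho$, respectively. For $t<\rho\le2t$, use the $j$-th slots instead. Put $a_0=0$ and $b_0=L+1$. Then

$$a_0<a_1<\dots<a_{2t}<b_{2t}<\dots<b_1<b_0.$$

Write $I_\rho=[a_\rho+1,b_\rho-1]$. We define a word $U_u$ for every digit string $u$ of length at most $2t$.

- If $u=u'u''$ with $|u'|=|u''|=t$, then $U_u$ is empty when $(\mathit{val}(u'),\mathit{val}(u''))\in T_{ij}$. Otherwise $U_u=z[a_{2t}+1,b_{2t}-1]$.
- If $|u|=\rho-1<2t$, then

$$U_u=z[a_{\rho-1}+1,a_\rho-1]\ \ \mathrm{Cmp}_{a_\rho,b_\rho}(U_{u0},\dots,U_{u(q-1)})\ \ z[b_\rho+1,b_{\rho-1}-1].$$

By downward induction, a word $U_u$ with $|u|=\rho$ uses only letters $z_h$ with $h\in I_\rho$, and tokens of rounds strictly between $\rho$ and $4t+1-\rho$. Every use of $\mathrm{Cmp}$ is therefore legitimate. The table word for $(i,j)$ is $U_\varepsilon$, where $\varepsilon$ is the empty string.

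Assume $(*)$. Then $a_\rho$ and $b_\rho$ show the same digit $x_\rho$. Let $|u|=\rho-1$. By Lemmas 3 and 5, $U_u$ fits $I_{\rho-1}$ if and only if $U_{ux_\rho}$ fits $I_\rho$. Hence $U_\varepsilon$ fits $I_0=[1,L]$ if and only if $U_{x_1\cdots x_{2t}}$ fits $I_{2t}$.

By $(*)$, the two halves of $x_1\cdots x_{2t}$ encode the values of variables $i$ and $j$. By Lemma 3, the last word fits exactly when this pair of values is in $T_{ij}$.

**Correctness and size.** A placement under which all words fit thus gives a solution. Conversely, by Lemma 4, every solution is represented by a placement that satisfies $(*)$, and all words fit under it. Lemmas 1 and 2 now give the program. Its threads are the main thread, the clock and the monitor.

The recursion for a table word has $O(q^{2t})=O(q^2V^2)$ nodes, and each accounts for $O(L)$ letters. Since $\kappa\le V$, the size of the program and the time to construct it are $V^{O(1)}$. The number of constraints is $O(Rm+t\kappa+\kappa^2)=O(t\kappa+\kappa^2)$. Lemma 1 gives the bound on $N$. ∎

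### A.3 Proofs of Theorem 1 and Corollary 1

**Proof of Theorem 1.** Let $\kappa=\lceil\sqrt k\rceil$. Divide the $k$ positions of a clique into $\kappa$ nonempty groups of size at most $\kappa$. Introduce one variable per group, ranging over $\kappa$-tuples of vertices, so that $V=v^\kappa$. Entries beyond the size of the group are ignored. The table $T_{ij}$ permits two tuples if all their remaining entries are distinct and pairwise adjacent.

This system has a solution exactly when the graph has a $k$-clique. Apply Proposition 1. The construction time and the number of events are $v^{O(\sqrt k)}$. Moreover, $\log N=O(k\log v/\log k+k)$, which is $O(k\log v/\log k)$ because $k\le v$. ∎

**Proof of Corollary 1.** Equivalent executions read the same values. An exploration algorithm therefore decides whether the assertion of Theorem 1 can fail, if we evaluate the assertion on each output. So it suffices to consider decision algorithms.

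One that runs in time $X^{O(1)}$ solves $k$-Clique in time $v^{O(k/\log k)}$, contrary to (H1).

For $2\le k\le\log v$, Theorem 1 gives $\log X=O(\log^2v/\log\log v)$, and hence $\log\log X=O(\log\log v)$. Time $X^{o(\log\log X)}$ is then $2^{o(\log^2v)}=v^{o(\log v)}$. The construction takes time $v^{O(\sqrt{\log v})}$. This contradicts (H2). ∎

We also recall why ETH implies (H2). By the sparsification lemma [11], ETH excludes time $2^{o(\nu)}$ for satisfiability of 3-CNF formulas with $\nu$ clauses. Divide the clauses into $k=\lceil\sqrt\nu\rceil$ groups of size at most $k$. Take a vertex for each group and each satisfying assignment of its variables, and join compatible assignments of different groups. Add isolated vertices until $v=k8^k$. The graph has a $k$-clique exactly when the formula is satisfiable, and $k\le\log v=O(\sqrt\nu)$.

### A.4 Proof of Theorem 2

Use the construction of Section 5.2 with one round and tokens $\tau_1,\dots,\tau_m$. For every slot $i$, take the two words

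$$W_i=z[1,i-1]\prod_{h=1}^m\bigl(\tau_h\,z[i+1,L]\bigr),\qquad W'_i=z[1,i-1]\prod_{h=1}^m\bigl(\tau_{m+1-h}\,z[i+1,L]\bigr).$$

Let $W_i(\ell)$ and $W_i'(\ell)$ be their prefixes that end after $\ell$ factors of the product.

Suppose that slot $i$ holds $\tau_h$. If $\ell<h$, then $W_i(\ell)$ fits $[1,L]$, with all letters in phase $i$. If $\ell\ge h$, then it has the subsequence $z[1,i-1]\,\tau_h\,z[i+1,L]$, which does not fit by Lemma 3. Symmetrically, $W_i'(\ell)$ fits exactly when $\ell\le m-h$. Consequently:

$$W_i(h-1)\text{ and }W_i'(m-h)\text{ both fit }[1,L]\iff\text{slot }i\text{ holds }\tau_h.\tag{$**$}$$

Omit from $C$ the constraints that make chains finish before $c_L$, and form $P(Q,C)$. Add to the clock a write $e$ to a new variable, just before the block of $c_L$. Add a thread that performs a local event and then a read $e'$ of this variable. The program has $O(m^3)$ events and $O(m)$ conflicts, so it has $2^{O(m)}$ traces.

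For a placement $\pi$, define an execution $F_\pi$ as follows. Perform the local event of the new thread. Then follow the schedule in the proof of Lemma 2, expanded into blocks as in Lemma 1, and stop just before $e$. When slot $i$ holds $\tau_h$, run only the parts $W_i(h-1)$ and $W_i'(m-h)$ of its two chains.

Extend $F_\pi$ by finishing the clock, the bars, the chains, the monitor and the new thread, in this order. In the result, each variable is written before it is read. All these maximal executions are therefore equivalent. Let $E$ be one of them. Then $(e,e')$ is a race of $E$, and every $F_\pi$ is a reversal of it.

Let $F$ be a reversal that contains the events of $F_\pi$. The happens-before order of $E$ includes $C$, so the restriction of $F$ to $Q$ respects $C$. This restriction contains $c_{L-1}$ and all events of the gates, markers and selectors. It does not contain $c_L$, which follows $e$. Hence the bars whose intervals end at $L$ stay open to the end of $F$.

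Take phase $L$ to be the part of $F$ after $c_{L-1}$. The first half of the proof of Lemma 2 then applies. It gives a placement $\pi_F$, chosen from $F$ alone, under which the started part of every chain fits $[1,L]$. By $(**)$, we have $\pi_F=\pi$.

Thus no reversal contains the events of $F_\pi$ for two different placements. Each of the $m!$ executions $F_\pi$ is contained in some maximal reversal, so there are at least $m!$ maximal reversals. Finally, $X\le2^{O(m)}$ and $m!=2^{\Omega(m\log m)}$, so $m!=X^{\Omega(\log\log X)}$. ∎

## B Proof of the Upper Bound

### B.1 Split Messages and Width

We use a standard fact. Let $S$ be a finite set, and let $\varphi$ be a partial map on $S$ without fixed points, whose values may lie outside $S$. Then some $I\subseteq S$ satisfies $|I|\ge|S|/3$ and $\varphi(I)\cap I=\emptyset$.

To see this, consider the graph on $S$ with edges $\{p,\varphi(p)\}$. Every nonempty subgraph has at most as many edges as vertices, and so has a vertex of degree at most two. The graph is therefore 3-colorable, and we take a largest color class.

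**Lemma 6.** *Let $j\ge1$. If some trace has no execution with fewer than $3j$ split messages, then at least $2^j$ traces have an execution with at most $2j$ split messages.*

*Proof.* To *compact* a message in a maximal execution, move all its later events to directly after its first event. The result is an execution, because the message only posts earlier and frees its handler earlier. No other message becomes split.

Choose an execution $E$ of the given trace with the fewest split messages. Let $S$ be the set of these messages, so $|S|\ge3j$. Compacting any $p\in S$ must change the trace. Hence there is a conflict $\{e_p,e'_p\}$ such that $e'_p$ belongs to $p$, and $e_p$ lies between the first event of $p$ and $e'_p$. Let $\varphi(p)$ be the message of $e_p$. Choose $I\subseteq S$ with $|I|=j$ and $\varphi(I)\cap I=\emptyset$.

For $J\subseteq I$, obtain $E_J$ from $E$ by compacting every message outside $J\cup\varphi(I)$. At most $2j$ messages are split in $E_J$. If $p\in J$, neither $e_p$ nor $e'_p$ is moved, so $e_p$ precedes $e'_p$. If $p\in I\setminus J$, then $p$ is compacted and $e_p$ is not moved, so $e'_p$ precedes $e_p$. The $2^j$ executions $E_J$ are therefore pairwise inequivalent. ∎

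**Lemma 7.** *A feasible orientation has width at most $3\log N$.*

*Proof.* Let $E$ be a maximal execution that respects $\Gamma$, and let $S$ be the set of core messages with no child in the core. Their subtrees in the posting forest are disjoint.

Each $p\in S$ contains the source of an outward constraint $(e_p,e'_p)$, and $e'_p$ lies outside the subtree of $p$. Let $\varphi(p)$ be the member of $S$ whose subtree contains $e'_p$, if there is one. Choose $I\subseteq S$ with $|I|\ge|S|/3$ and $\varphi(I)\cap I=\emptyset$.

For $J\subseteq I$, delete from $E$ the subtrees of the members of $J$. Append their messages at the end, unsplit and with parents first. The result is a maximal execution. No event $e'_p$ with $p\in I$ is moved. So for $p\in I$, the event $e'_p$ now precedes $e_p$ exactly when $p\in J$. Hence $N\ge2^{|I|}\ge2^{|S|/3}$. ∎

### B.2 The Procedure Test

**Lemma 8.** *Let $\Gamma$ be an orientation of width at most $w$, where $w\ge1$.*

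1. *An execution returned by Test$(\Gamma,b)$ is maximal and respects $\Gamma$.*
2. *If some maximal execution with at most $b$ split messages respects $\Gamma$, then Test$(\Gamma,b)$ succeeds.*
3. *For every $i\le b$, we have $|\mathcal E_i|\le\min(w^i,(D+2)^w)$.*

*Proof.* For part 1, the rules (S1) and (S2) respect the constraints within the core. So does starting a message, since a first event is local and belongs to no conflict. Constraints from the core to other messages hold because those messages come last. A constraint whose source is outside the core is not outward. Its target thus lies in a proper descendant, which is also outside the core and is appended later.

For part 2, restrict the given execution to the core. This creates no new split message. Call an execution $E$ of the core program *$h$-good* if it has a maximal extension $E.u$ that respects the constraints and in which at most $h$ of the messages that start in $u$ are split. The empty execution is $b$-good.

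Saturation preserves $h$-goodness. To see this, move the event of (S1), or the message of (S2), to the front of $u$. Its $\Gamma$-predecessors are in $E$, and its handler is available to it. The move only makes posts occur earlier and frees the handler for the remaining events no later than before. It splits no message that starts in the rest of $u$.

Goodness is also preserved when Test keeps another execution with the same events, because the same $u$ extends that execution.

Now let $E$ be saturated, $h$-good and not maximal. The first event of $u$ has all its $\Gamma$-predecessors in $E$. Since (S1) does not apply, this event starts a message $p$. If $p$ were unsplit in $u$, then all $\Gamma$-predecessors of its events would be in $E$, as they belong to other messages. Then (S2) would apply. So $p$ is split and $h\ge1$, and appending the first event of $p$ gives an $(h-1)$-good execution.

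By induction, $\mathcal E_i$ contains a $(b-i)$-good execution unless a maximal one has appeared earlier. A saturated $0$-good execution is maximal, so Test succeeds.

For part 3, no message that can start after $E$ is an ancestor of another such message. There are therefore at most $w$ of them in the core, which gives $|\mathcal E_i|\le w^i$.

For the other bound, let $E$ and $F$ be saturated executions with the same started messages. Suppose that some event of $F$ is missing from $E$, and take the first such event. Its message has started in $E$. The earlier events of that message and all its $\Gamma$-predecessors are in $E$. Then (S1) applies to $E$, a contradiction. By symmetry, $E$ and $F$ have the same events.

The set of started messages is closed under ancestors. It is determined by the prefixes that it forms on the at most $w$ paths from a root to a leaf of the core. Each path has at most $D+1$ messages, so there are at most $(D+2)^w$ such sets. ∎

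### B.3 Proof of Theorem 3

By Lemma 8(1), the executions collected by Enumerate$(b)$ at different leaves are inequivalent. By Lemma 8(2), they cover every trace that has an execution with at most $b$ split messages. Indeed, that execution makes every test on the path to its leaf succeed.

At most $N$ executions are ever collected, so Explore stops at some $j\le\log N+1$. At that point, fewer than $2^j$ traces have an execution with at most $3j$ split messages. By Lemma 6, every trace then has an execution with fewer than $3j$ split messages. The output therefore contains exactly one execution of every trace.

Test succeeds only on feasible orientations, and each level of the search tree has at most $N$ of those. There are fewer than $n^2$ conflicts, so each call of Enumerate makes $O(n^2N)$ calls of Test.

Every nonempty orientation tested is a feasible orientation with one added constraint. One constraint adds at most one path from a root to the core, and so raises the width by at most one. By Lemma 7, we may apply Lemma 8(3) with $w=3\log N+1$. Since $b\le3\log N+3$, every set $\mathcal E_i$ has size at most

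$$\min\bigl(w^b,(D+2)^w\bigr)\ \le\ \lambda^{3\log N+3}\ =\ \lambda^3N^{3\log\lambda}.$$

Each of these executions is processed in time $n^{O(1)}$, using a trie on sets of events to remove duplicates. Finally, $\lambda\le n+2$ and $\log N\le n^2$. The total time is $N^{1+3\log\lambda}n^{O(1)}$. ∎
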